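\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\bG}{\mathbb{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The price of privacy in distributed remote estimation over the collision channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ sensors with i.i.d.\ measurements that share a collision channel of capacity $k=\lfloor\alpha n\rfloor$ and may talk to their neighbors before deciding whether to transmit. Zhang, Vasconcelos, Cui and Mitra asked what can be achieved when this exchange must not disclose the measurements. We answer the question for magnitude-based protocols, with unrestricted delay, that are $\eps$-differentially private against every coalition of $c$ honest-but-curious sensors. The source density is known, symmetric, continuous and positive, with a finite fourth moment. Let $L$ be the least total mean-squared error in excess of centralized top-$k$ scheduling. With no leakage at all, $L=\tau\sigma\sqrt{n\min\{4\ln c,\ln n\}}+O(\sqrt n)$ for explicit constants $\tau$ and $\sigma$, and $L=\Theta(\sqrt n)$ for fixed $c$. Thus communication that reveals nothing can reduce the loss by an unbounded factor, but it stops improving the leading term at $c=n^{1/4}$. For $0<\eps\le1$, the loss is $\min\{\sqrt n,1/\eps,c/(n\eps^2)\}$ up to logarithmic factors, and up to constant factors for fixed $c$. The lower bounds hold on every graph. The upper bounds hold on every $(c+1)$-connected graph with private links when $c<n/2$. The connectivity assumption cannot be dropped: for $\eps\le1$, the presence of $\nu$ sensors of degree at most $c$ forces a loss of order at least $\sqrt\nu$.
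\end{abstract}

\section{Introduction}

When many sensors share a channel that carries only a limited number of packets at a time, the packets should come from the sensors that have the most to report. Finding those sensors requires comparing measurements. In a network of meters, vehicles or wearable devices, the measurements belong to different owners, who may be willing to send them to a fusion center but not to show them to one another.

Zhang, Vasconcelos, Cui and Mitra \cite{ZVCM} studied this coordination problem for $n$ sensors and a collision channel of capacity $k$. They optimized a common transmission threshold for sensors that cannot communicate. They then showed that local communication essentially recovers the performance of a scheduler that selects the $k$ largest magnitudes. Their local algorithms are initialized with the magnitudes themselves, which the first exchange exposes to the neighbors. The paper closes by posing the problem of coordinating without such disclosure.

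Cryptography alone does not solve this problem, because the decisions also leak. A sensor that is told to stay silent learns that at least $k$ others have larger measurements, and sensors that pool their instructions learn more. It may even seem that a protocol that reveals nothing must be useless. This is false. A collision costs the same whether the capacity is exceeded by one packet or by a thousand. The sensors can therefore concentrate their excess transmissions in a rare, large collision, while keeping unchanged the distribution seen by every small group. In this paper, we determine how much can be gained in this way, and how much more is gained when a little leakage is allowed.

\subsection{Related Literature}

Threshold strategies for remote estimation with one sensor were studied in \cite{IB,LM}. The collision channel was considered in \cite{VMa}, and scheduling based on the observations in \cite{VMi}. The distributed top-$k$ algorithm of \cite{ZVCM} was developed further in \cite{ZV1,ZV2}. Privacy is one of the motivations in \cite{ZV2}, in the sense that raw data are not forwarded through the network. Formal guarantees are known for average consensus \cite{MM,NTC}, where all agents want the same number and there is no capacity constraint.

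We measure leakage by differential privacy \cite{DMNS}. For allocation by a trusted center, protection against all other agents together is called joint differential privacy \cite{KPRU,HHRRW}. The cost of that constraint in packing problems scales as $1/\eps$ up to logarithmic factors \cite{HZ}, which corresponds to one of the three terms in our trade-off. Kannan, Morgenstern, Rogers and Roth \cite{KMRR} showed that protection against single agents can be much cheaper. They proposed privacy against coalitions of a given size as a subject for future work \cite[Def.~6.1]{KMRR}. To our knowledge, the results below are the first to determine the cost of this constraint, up to logarithms, across all coalition sizes in an allocation problem.

Several of our tools come from elsewhere. We use secure computation \cite{BGW,DDWY} to remove the trusted center. We also use the exponential mechanism \cite{MT} and its application to quantiles \cite{Smith}. The idea of following a noisy count by a lottery appears in \cite{KMRR}. Concentrating errors on a rare event is familiar from hat-guessing games \cite{LS}. The duality between low-degree polynomials and distributions that small coalitions cannot distinguish is the subject of \cite{BIVW}. The estimator in Lemma~\ref{lm:poly} has the error profile of quantum amplitude estimation \cite{BHMT}. Theorem~\ref{thm:sparse} is in the spirit of the square-root lower bounds for private summation in \cite{BNO}.

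\subsection{Contributions}

We take $k$ proportional to $n$, a known source density satisfying mild conditions, and protocols that depend on the magnitudes of the measurements. The loss is the total mean-squared error (MSE) in excess of top-$k$ scheduling. In the first two items below, the lower bounds hold on every graph, and the upper bounds hold on $(c+1)$-connected graphs with $c<n/2$.

\begin{itemize}
\item When no coalition of $c$ sensors may learn anything, we determine the optimal loss to within $O(\sqrt n)$, uniformly in $c$ (Theorem~\ref{thm:perfect}). Its order is $\sqrt{n\ln(1+c)}$. At $c=n^{1/4}$, its leading term reaches that of the best strategy without communication. As a by-product, the common threshold of \cite{ZVCM} is optimal to within $O(\sqrt n)$ among all magnitude-based strategies without communication, including asymmetric and correlated ones.

\item For a privacy budget $0<\eps\le1$, we show that the optimal loss is $\min\{\sqrt n,1/\eps,c/(n\eps^2)\}$ up to logarithmic factors (Theorem~\ref{thm:tradeoff}). For fixed $c$ the bounds match up to constants, and there are two transitions:
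\begin{enumerate}
\item A budget below $n^{-3/4}$ gives the same order of loss as no budget.
\item The total loss tends to zero if and only if $\eps\sqrt n\to\infty$. This is achieved by a rule that uses only ranks and never causes a collision.
\end{enumerate}

\item We show that connectivity is essential (Theorem~\ref{thm:sparse}). On a toroidal grid with $\eps=1$, the optimal loss is $\Theta(1/n)$ against coalitions of three sensors and $\Omega(\sqrt n)$ against coalitions of four.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

Sensor $i\in\{1,\dots,n\}$ observes $X_i$. The observations are i.i.d., with a symmetric, continuous and positive density $f_X$ on $\mathbb R$, and $\E[X^4]<\infty$. The channel has capacity $k=\lfloor\alpha n\rfloor$ for a fixed $\alpha\in(0,1)$.

Let $V_i\triangleq X_i^2$, with ordered values $V_{(1)}\ge\dots\ge V_{(n)}$. Define the decreasing function $g$ on $(0,1)$ by $\P(X^2>g(u))=u$. Then $V_i=g(U_i)$, where the $U_i$ are i.i.d.\ and uniform on $(0,1)$. Knowing $U_i$ is the same as knowing $|X_i|$, and a small $U_i$ means a large measurement. We write $U_{(1)}\le\dots\le U_{(n)}$ and set
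\begin{equation}
\tau\triangleq g(\alpha),\qquad \sigma\triangleq\sqrt{\alpha(1-\alpha)},\qquad \Delta\triangleq\sigma\sqrt n .
\end{equation}
The letters $a$ and $C$ denote positive constants that depend only on $\alpha$ and $f_X$ and may change from line to line. The same holds for the constants in $O(\cdot)$, unless $c$ is said to be fixed. All bounds are for $n\ge n_0(\alpha,f_X)$ and $1\le c\le n-1$.

\begin{definition}[Protocol]
The sensors are the vertices of a known graph $\bG$. In each of finitely many rounds, each sensor sends a separate message from a finite alphabet to each neighbor. A message is seen only by its sender and receiver. It is a function of the sender's input $U_i$, private randomness and previously received messages. At the end, sensor $i$ uses the same information to choose $D_i\in\{0,1\}$, and transmits $(i,X_i)$ if $D_i=1$.
\end{definition}

Let $N\triangleq\sum_iD_i$. If $N\le k$, all transmitted packets are delivered. Otherwise a collision occurs and none is delivered. The fusion center estimates every undelivered measurement by zero. Let $\mathcal J$ be the resulting MSE per sensor, and let $\mathcal J^L_{n,k}$ be that of top-$k$ scheduling. The \emph{loss} is
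\begin{equation}
L\triangleq n\big(\mathcal J-\mathcal J^L_{n,k}\big)=\E[R],\qquad
R\triangleq\sum_{r=1}^kV_{(r)}-\one(N\le k)\sum_{i=1}^nD_iV_i\ \ge0 .
\end{equation}

\begin{remark}
As in all the schemes of \cite{ZVCM}, the decisions depend on the measurements only through their magnitudes. By symmetry, zero is then the conditional mean of an undelivered measurement, even if a collision reveals who transmitted. Protocols that signal the signs to the fusion center through the decisions are outside our model.
\end{remark}

\begin{definition}[Privacy]\label{def:privacy}
The \emph{view} of a set $\bS$ of sensors consists of its inputs, its private randomness and the messages it receives. A protocol is $(\eps,c)$-\emph{private} if
\begin{equation}\label{eq:privacy}
\P_u(\mathrm{view}_{\bS}\in\mathfrak A)\le e^{\eps}\,\P_{u'}(\mathrm{view}_{\bS}\in\mathfrak A)
\end{equation}
for every $\bS$ with $|\bS|\le c$, every event $\mathfrak A$, and all inputs $u,u'\in(0,1)^n$ that differ in a single coordinate outside $\bS$.
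\end{definition}

\begin{remark}
For $\eps=0$, which we call \emph{perfect privacy}, the distribution of the view does not depend on any measurement outside the coalition. The sensors are assumed to follow the protocol. The channel output goes only to the fusion center and is not part of any view.
\end{remark}

\begin{problem}\label{prob}
Determine $L_{\bG}(\eps,c)$, the infimum of the loss over all $(\eps,c)$-private protocols on $\bG$.
\end{problem}

We first separate the choice of the decisions from their computation. A \emph{rule} is a conditional distribution of $D=(D_1,\dots,D_n)$ given $U$. It is $(\eps,c)$-private if \eqref{eq:privacy} holds with $D_{\bS}=(D_i)_{i\in\bS}$ in place of the view. Let $L^\star(\eps,c)$ be the infimum of the loss over these rules.

\begin{lemma}\label{lm:reduction}
For every graph, $L_{\bG}(\eps,c)\ge L^\star(\eps,c)$. Equality holds if $\bG$ is $(c+1)$-vertex-connected and $c<n/2$.
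\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reduction}.
\end{IEEEproof}

Next we express the loss in terms of a threshold $t$. Let $B_t\triangleq|\{i:U_i\le t\}|$. Sensor $i$ \emph{deviates} from $t$ if $D_i\ne\one(U_i\le t)$, and $e_i$ denotes the indicator of this event.

\begin{lemma}\label{lm:identity}
Let $\Gamma_t\triangleq kg(t)+\sum_i(V_i-g(t))_+-\sum_{r\le k}V_{(r)}$. Then $0\le\Gamma_t\le|B_t-k|\,|V_{(k)}-g(t)|$, and
\begin{equation}\label{eq:identity}
\sum_{r\le k}V_{(r)}-\sum_iD_iV_i=g(t)(k-N)+\sum_ie_i|V_i-g(t)|-\Gamma_t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Gamma_t=\sum_{r\le B_t}(V_{(r)}-g(t))-\sum_{r\le k}(V_{(r)}-g(t))$. This is a sum of $|B_t-k|$ terms, each between $0$ and $|V_{(k)}-g(t)|$. The identity follows from $D_i(V_i-g(t))=(V_i-g(t))_+-e_i|V_i-g(t)|$.
\end{IEEEproof}

We record three elementary facts. Let $a_0\triangleq\min\{\alpha,1-\alpha\}/4$. First, $g$ has a continuous negative derivative. Hence it is Lipschitz on $[\alpha-3a_0,\alpha+3a_0]$, and
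\begin{equation}\label{eq:g}
g(t)\ge a,\qquad |g(u)-g(t)|\ge a|u-t|\qquad\text{for } |t-\alpha|\le2a_0,\ u\in(0,1).
\end{equation}
Second, $R\le\sum_iV_i$. By the Cauchy--Schwarz inequality, an event of probability $q$ therefore contributes at most $Cn\sqrt q$ to the loss. Third,
\begin{equation}\label{eq:spacing}
\E\big[V_{(r)}^2\big]\le C,\qquad \E|V_{(r)}-V_{(k)}|\le C|r-k|/n\qquad\text{for }|r-k|\le a_0n .
\end{equation}
The first bound follows from $V_{(r)}\le\sum_iV_i/r$. For the second, $\E|U_{(r)}-U_{(k)}|=|r-k|/(n+1)$, and both order statistics lie in the Lipschitz interval except with probability $Ce^{-an}$.

\section{Optimal loss with perfect privacy}\label{sec:perfect}

\subsection{A scheme based on hidden switches}

Take two groups of sensors of about the same size, one on each side of a threshold. Let each sensor of the normally silent group transmit with probability $x$. Let each sensor of the normally active group stay silent with probability $y$. The load on the channel then falls in proportion to $y-x$.

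We want two distributions of $(x,y)$, called \emph{off} and \emph{on}, that no $c$ sensors can tell apart. The first should leave the load almost unchanged, and the second should usually reduce it. For $c=1$ and $0<\theta\le h\le 1$, we may take
\begin{equation}\label{eq:simple}
\mu^0\propto\delta_{(\theta,\theta)}+\frac\theta h\,\delta_{(0,0)},\qquad
\mu^1\propto\delta_{(0,\theta)}+\frac\theta h\,\delta_{(h,0)} .
\end{equation}
These measures have the same means. Under $\mu^0$, the added and withdrawn transmissions balance. Under $\mu^1$, the added transmissions are all moved to an event of probability at most $\theta/h$. The next lemma corrects \eqref{eq:simple} so that higher moments agree as well.

\begin{lemma}\label{lm:switch}
For every integer $c\ge1$, every $\kappa\in(0,1]$ and every $\theta>0$, there are finitely supported probability measures $\mu^0,\mu^1$ on $[0,1]^2$ such that:
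\begin{enumerate}
\item $\int p\,d\mu^0=\int p\,d\mu^1$ for every polynomial $p(x,y)$ of total degree at most $c$;
\item $\mu^0(y\ge x)=1$, $\int(y-x)\,d\mu^0\le C\kappa\theta$, and $\int(x+y)\,d\mu^0\le C\theta$;
\item $\mu^1(y-x<\theta)\le Cc^2\theta/\kappa$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}

The failure probability grows as $c^2$. We therefore leave enough spare capacity that a switch is needed only with probability $O(c^{-2})$. Set
\begin{equation}
z\triangleq\sqrt{\min\{4\ln c,\ln n\}},\qquad t\triangleq\frac{k-(z+2)\Delta}{n},\qquad j_0\triangleq\big\lceil\sqrt{\ln n}-z\big\rceil .
\end{equation}
For $1\le j\le j_0$, let $\rho_j\triangleq a_02^{-j}$. Let $\mu_j^0,\mu_j^1$ be given by Lemma~\ref{lm:switch} with $\kappa_j\triangleq2^{-j}$ and $\theta_j\triangleq\Delta/(n\rho_j)$. The rule has two steps.

\begin{enumerate}
\item \textbf{Setting the switches:} Let $\xi_j\triangleq\one\big(B_t>k+(j-2)\Delta\big)$. Draw $(x_j,y_j)$ from $\mu_j^{\xi_j}$, independently for $1\le j\le j_0$.
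\item \textbf{Decisions:} Independently of one another, sensors with $U_i\in(t+\rho_j,t+2\rho_j]$ deviate from $t$ with probability $x_j$, and sensors with $U_i\in(t-2\rho_j,t-\rho_j]$ deviate with probability $y_j$. No other sensor deviates.
\end{enumerate}
If $c\ge n^{1/4}$, then $j_0=0$ and the rule is a common threshold.

\begin{proposition}\label{pr:switches}
This rule is $(0,c)$-private, and its loss is at most $\tau z\Delta+C\sqrt n$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:switches}.
\end{IEEEproof}

\subsection{A matching lower bound}

Under perfect privacy, a polynomial of degree $c$ in the decisions of some sensors keeps its expectation when the inputs of the other sensors change. We construct such a polynomial that measures how much capacity is released, but gives little weight to large collisions. It is built from the following estimator.

\begin{lemma}\label{lm:poly}
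For every integer $d\ge1$, there are probability measures $\pi_\phi$ on $[0,1]$, indexed by $\phi\in[0,1]$, such that $\pi_\phi=\sum_{r=0}^d\phi^r\lambda_r$ for some finite signed measures $\lambda_r$, and
\begin{equation}
\int(\psi-\phi)^2\,\pi_\phi(d\psi)\le C\Big(\frac{\phi}{d^2}+\frac1{d^4}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $m=\lfloor d/3\rfloor+1$. Let $\zeta$ have the generalized Jackson density $\mathcal K(\zeta)\propto\big(\sin(m\zeta/2)/\sin(\zeta/2)\big)^6$ on $[-\pi,\pi]$; see \cite{DL}. This is an even trigonometric polynomial of degree $3(m-1)\le d$. It satisfies $\mathcal K(\zeta)\le Cm\min\{1,(m\zeta)^{-6}\}$, so $\E\zeta^2\le C/d^2$ and $\E\zeta^4\le C/d^4$.

Write $\phi=\sin^2(\vartheta/2)$, and let $\pi_\phi$ be the law of $\psi=\sin^2((\vartheta+\zeta)/2)$. It is the image, under $\omega\mapsto\sin^2(\omega/2)$, of the density $\big(\mathcal K(\omega-\vartheta)+\mathcal K(\omega+\vartheta)\big)/2$. That density is a polynomial of degree at most $d$ in $\cos\vartheta=1-2\phi$. Finally, $|\sqrt\psi-\sqrt\phi|\le|\zeta|/2$, so $|\psi-\phi|\le\sqrt\phi\,|\zeta|+\zeta^2/4$.
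\end{IEEEproof}

\begin{theorem}\label{thm:perfect}
Uniformly in $1\le c\le n-1$,
\begin{equation}\label{eq:perfect}
L^\star(0,c)=\tau\sigma\sqrt{n\min\{4\ln c,\ \ln n\}}+O(\sqrt n),
\end{equation}
and $L^\star(0,c)\ge a\sqrt n$. The lower bounds hold for $L_{\bG}(0,c)$ on every graph. The upper bound holds for $L_{\bG}(0,c)$ if $\bG$ is $(c+1)$-connected and $c<n/2$, and on every graph if $c\ge n^{1/4}$.
\end{theorem}
\begin{IEEEproof}
The upper bound is Proposition~\ref{pr:switches}. The lower bound in \eqref{eq:perfect} is proved in Appendix~\ref{app:perfect}. The bound $a\sqrt n$ is the case $\eps=0$ of Appendix~\ref{app:tradeoff}. The statements about graphs follow from Lemma~\ref{lm:reduction} and the fact that a threshold needs no communication.
\end{IEEEproof}

\begin{corollary}
Without local communication, the optimal loss is $\tau\sigma\sqrt{n\ln n}+O(\sqrt n)$, and a common threshold attains this expression. The same holds if the sensors share randomness or entanglement.
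\end{corollary}
\begin{IEEEproof}
In each case, the distribution of $D_{\bS}$ depends only on the inputs in $\bS$. The rule is therefore $(0,n-1)$-private.
\end{IEEEproof}

\subsection{Illustrative example}

Let $X\sim\mathcal N(0,1)$ and $\alpha=0.1$, the ratio $k/n$ used in most simulations of \cite{ZVCM}. Then $\tau\approx2.706$ and $\sigma=0.3$. Without communication, the optimal loss is asymptotic to $\tau\sigma\sqrt{n\ln n}$, with $\tau\sigma\approx0.812$. On a sufficiently connected graph, perfectly private communication halves this asymptotic loss when $c=n^{1/16}$. It removes the factor $\sqrt{\ln n}$ when $c$ is fixed. These are statements about large $n$, and we have not optimized the $O(\sqrt n)$ term.

\section{Optimal loss with a positive privacy budget}\label{sec:positive}

In this section, $0<\eps\le1$. We give three rules and then a lower bound.

\subsection{Rank-based scheme}

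Let $r_i$ be the rank of $U_i$ in increasing order, with ties broken by index. Choose $D$ among the vectors with $N=k$, with probability proportional to $\exp(-\beta\sum_iD_ir_i)$, where $\beta\triangleq\eps/c$. This is the top-$k$ set of a Mallows ranking \cite{Mallows}. The rule does not depend on $f_X$ and never causes a collision.

\begin{proposition}\label{pr:rank}
This rule is $(\eps,c)$-private, and its loss is at most $Cc^2/(n\eps^2)$.
\end{proposition}
\begin{IEEEproof}
The law of $D_{\bS}$ depends only on the ranks of the members of $\bS$. Changing the input of $j\notin\bS$ moves $j$ through a sequence of adjacent transpositions, and at most $c$ of them involve a member of $\bS$. Each changes $\sum_iD_ir_i$ by at most one and preserves the normalizing constant. This proves privacy.

Let $p_r$ be the probability that the sensor of rank $r$ deviates from $t=U_{(k)}$. The deviations, indexed by rank, are independent of the order statistics. Hence \eqref{eq:identity} gives $L=\sum_rp_r\E|V_{(r)}-V_{(k)}|$. Over all $k$-subsets, the statistic $\sum_iD_ir_i-k(k+1)/2=\sum_ie_i|r_i-k|$ has the Gaussian binomial generating function $\prod_{j=1}^k(1-q^{n-k+j})/(1-q^j)$. Logarithmic differentiation at $q=e^{-\beta}$ yields
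\begin{equation}\label{eq:partition}
\sum_rp_r|r-k|\le\sum_{j\ge1}\frac{j}{e^{\beta j}-1}\le\frac{\pi^2}{6\beta^2}.
\end{equation}
By \eqref{eq:spacing}, the ranks with $|r-k|\le a_0n$ contribute at most $C/(n\beta^2)$ to $L$. Exchanging adjacent ranks shows that the transmission probability decreases with the rank. Thus \eqref{eq:partition} implies $p_r\le C/(n\beta)^2$ for the remaining ranks. Since $\sum_r\E|V_{(r)}-V_{(k)}|\le Cn$, they also contribute at most $C/(n\beta^2)$.
\end{IEEEproof}

\subsection{Noisy quantile scheme}

Let $m_0\triangleq\lceil40\ln n/\eps\rceil$. A \emph{noisy quantile with target} $b\in\{0,\dots,n\}$ is a point $t$ of the grid $\{in^{-10}:0\le i\le n^{10}\}$, drawn with probability proportional to $\exp(-\eps|B_t-b|/2)$. This is the exponential mechanism \cite{MT,Smith}. Changing one input changes the probability of each $t$ by a factor of at most $e^\eps$.

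Except with probability $n^{-8}/2$, the inputs lie in distinct cells of the grid, and then some grid point has $B_t=b$. It follows that
\begin{equation}\label{eq:accuracy}
\P(|B_t-b|>m_0)\le n^{-8}/2+2n^{10}e^{-\eps m_0/2}\le n^{-8}.
\end{equation}

\begin{proposition}\label{pr:quantile}
For every $c$, $L^\star(\eps,c)\le C\ln n/\eps$.
\end{proposition}
\begin{IEEEproof}
If $2m_0>a_0n$, let every sensor stay silent. Otherwise, draw $t$ with target $k-m_0$ and set $D_i=\one(U_i\le t)$. A coalition's decisions are a function of $t$ and its own inputs, so the rule is private, as in \cite{HHRRW}. Outside the event in \eqref{eq:accuracy}, there is no collision and $R\le2m_0V_{(k-2m_0)}$. Now apply \eqref{eq:spacing}.
\end{IEEEproof}

\subsection{Hybrid scheme}

The noisy quantile leaves about $m_0$ slots unused. We can fill them by a lottery among sensors close to the threshold, provided that the pool is much larger than any coalition. Assume $c\ge\ln n$, let $m_1\triangleq\lceil40c/\eps\rceil\ge m_0$, and suppose that $5m_1\le a_0n$.

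\begin{enumerate}
\item \textbf{Forming the pool:} Draw noisy quantiles $t_1,t_2$ with targets $k-4m_0$ and $k+4m_1$. The pool is $\{i:t_1<U_i\le t_2\}$. A sensor outside the pool transmits if and only if $U_i\le t_1$. Let $m\triangleq k-B_{t_1}$, $m'\triangleq B_{t_2}-k$, and
\begin{equation}
\omega\triangleq\frac{1-n^{-4}}{1+\exp\big(-\eps\min\{m-2m_0,\ m'-2m_1\}\big)} .
\end{equation}
\item \textbf{Lottery:} With probability $\omega$, a uniformly random $m$-subset of the pool transmits (the empty set if $m<0$ or $m'<0$). Otherwise, the members of the pool transmit independently, with a common probability drawn uniformly from $[0,1]$.
\end{enumerate}

\begin{proposition}\label{pr:hybrid}
For $c\ge\ln n$, $L^\star(\eps,c)\le Cc\ln n/(n\eps^2)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:hybrid}.
\end{IEEEproof}

\subsection{The trade-off between privacy and loss}

\begin{theorem}\label{thm:tradeoff}
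For $0<\eps\le1$ and $1\le c\le n-1$,
\begin{equation}\label{eq:tradeoff}
a\min\Big\{\sqrt n,\frac1\eps,\frac{c}{n\eps^2\ln(1+c)}\Big\}\le L^\star(\eps,c)\le
C\min\Big\{\sqrt{n\ln(1+c)},\frac{\ln n}{\eps},\frac{c\min\{c,\ln n\}}{n\eps^2}\Big\}.
\end{equation}
In particular, for fixed $c$,
\begin{equation}\label{eq:fixedc}
L^\star(\eps,c)=\Theta\Big(\min\Big\{\sqrt n,\ \frac1{n\eps^2}\Big\}\Big).
\end{equation}
The lower bounds hold for $L_{\bG}(\eps,c)$ on every graph. The upper bounds hold if $\bG$ is $(c+1)$-connected and $c<n/2$.
\end{theorem}
\begin{IEEEproof}
The upper bound combines Propositions~\ref{pr:switches}--\ref{pr:hybrid}. The lower bound is proved in Appendix~\ref{app:tradeoff}. For \eqref{eq:fixedc}, note that $\min\{\sqrt n,1/(n\eps^2)\}$ is at most the geometric mean $n^{-1/4}/\eps$, so the term $1/\eps$ plays no role. Lemma~\ref{lm:reduction} transfers the bounds to graphs.
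\end{IEEEproof}

\subsection{Sparsely connected graphs}

If all the neighbors of a sensor can collude, every message it sends is exposed, and secure computation can no longer hide its input.

\begin{theorem}\label{thm:sparse}
If $\bG$ has $\nu\ge1$ vertices of degree at most $c$, then $L_{\bG}(\eps,c)\ge a\sqrt\nu$ for all $0\le\eps\le1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sparse}.
\end{IEEEproof}

\begin{remark}
A toroidal grid is $4$-regular and $4$-connected. By Theorems~\ref{thm:tradeoff} and~\ref{thm:sparse}, it has $L_{\bG}(1,3)=\Theta(1/n)$ and $L_{\bG}(1,4)=\Omega(\sqrt n)$. Likewise, for $\eps=c=1$ the loss is $\Theta(1/n)$ on a cycle and $\Omega(\sqrt n)$ on a star, although the star has a much smaller diameter.
\end{remark}

\section{Conclusions}

We have characterized the loss of private, magnitude-based coordination over a collision channel whose capacity is proportional to the number of sensors. On well-connected graphs, the answer depends on the privacy budget and the coalition size. With perfect privacy it is known to within $O(\sqrt n)$, and communication improves its leading term until the coalitions reach size $n^{1/4}$. With a budget $0<\eps\le1$ it is known up to logarithmic factors, and up to constants for coalitions of fixed size.

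Several questions remain. The two sides of \eqref{eq:tradeoff} can differ by a factor of order $\ln^2n$. On graphs that are not $(c+1)$-connected, we have lower bounds but no general characterization. Finally, our protocols rely on general secure computation, and we have not optimized their delay or message size.

\appendices

\section{Proof of Lemma \ref{lm:reduction}}\label{app:reduction}

The vector $D_{\bS}$ is a function of the view of $\bS$, which proves the inequality. For the equality, we approximate a given private rule by a protocol.

Partition $(0,1)$ into finitely many intervals. Resample each $U_i$ uniformly within its interval to obtain $\tilde U_i$, and apply the rule to $\tilde U$. The new rule is private by averaging, and it depends only on the intervals containing the inputs. The loss changes by at most $n\E|g(U_1)-g(\tilde U_1)|$, which tends to zero as the partition is refined.

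On a finite input alphabet, the private rules with rational probabilities are dense among all private rules. For $\eps=0$, this holds because the private rules form a rational polytope. For $\eps>0$, mixing with the uniform distribution on $\{0,1\}^n$ makes all the nontrivial privacy inequalities strict. We may therefore assume that all probabilities are multiples of $1/M$ for an integer $M$. Let each sensor choose $\omega_i$ uniformly in $\mathbb Z_M$. Then $D$ can be realized as a deterministic function of the quantized inputs and of $\sum_i\omega_i$. This sum is uniform and independent of $(\omega_i)_{i\in\bS}$.

We use the following theorem of Ben-Or, Goldwasser and Wigderson \cite{BGW}. Suppose that $n>2c$ parties are pairwise joined by private links. Then every function on a finite domain, with one output for each party, can be computed so that the distribution of the view of any $c$ or fewer honest-but-curious parties is determined by their own inputs and outputs. In our case, the view of $\bS$ is then a randomized function of $(u_{\bS},D_{\bS})$, and \eqref{eq:privacy} follows.

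It remains to emulate the missing links, as in \cite{DDWY}. By Menger's theorem, two nonadjacent vertices are joined by $c+1$ internally disjoint paths. The sender splits its message into $c+1$ uniformly random additive shares and sends one along each path. A coalition containing neither endpoint misses a share, so what it sees is independent of the message. A coalition containing an endpoint sees only the message and part or all of a random sharing of it.

\section{Proof of Lemma \ref{lm:switch}}\label{app:switch}

Let $h=\kappa/(2c^2)$. If $\theta>h$, the third property is vacuous for $C\ge2$, and we take $\mu^0=\mu^1=\delta_{(0,0)}$. Assume that $\theta\le h$.

\emph{Step 1: one variable.} Let $q$ be a complex polynomial of degree at most $c$ with $|q(s)|\le s+c^{-2}$ on $[0,1/2]$. We claim that
\begin{equation}\label{eq:onevar}
|q(\zeta)|\le Cc^{-2}\qquad\text{for complex }|\zeta|\le c^{-2}.
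\end{equation}
Write $q(s)=q(0)+sr(s)$. Then $|q(0)|\le c^{-2}$, and $|r|\le9$ on $[c^{-2}/4,1/2]$. Bernstein's inequality \cite{DL} states that a polynomial of degree at most $c$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|w|+|w^2-1|^{1/2})^c$ at every complex $w$. The increasing affine map from $[c^{-2}/4,1/2]$ onto $[-1,1]$ sends $\zeta$ to within $C/c^2$ of $-1$. Hence $|r(\zeta)|\le9(1+C/c)^c\le C$, which proves \eqref{eq:onevar}.

\emph{Step 2: two variables.} Let $\mathbb T=\{(x,y):0\le x\le y\le1\}$. On the real polynomials of total degree at most $c$, define the norm
\begin{equation}
\|p\|\triangleq\max_{\mathbb T}\frac{|p(x,y)|}{y+c^{-2}} .
\end{equation}
If $\|p\|\le1$, then $|p(x,x+w)|\le c^2(x+c^{-2})(w+c^{-2})$ for $x,w\in[0,1/2]$. Applying \eqref{eq:onevar} first in $x$ and then in $w$ gives $|p(x,x+w)|\le Cc^{-2}$ for complex $|x|,|w|\le c^{-2}$. By Cauchy's estimates, all second derivatives of $p$ are at most $Cc^2$ in absolute value on $[0,h]^2$.

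\emph{Step 3: duality.} Consider the linear functional
\begin{equation}
\Lambda(p)\triangleq p(0,\theta)-p(\theta,\theta)+\frac\theta h\big(p(h,0)-p(0,0)\big).
\end{equation}
It vanishes on affine functions. Taylor's theorem and Step 2 give $|\Lambda(p)|\le C\theta hc^2\|p\|\le C\kappa\theta\|p\|$. The dual unit ball of $\|\cdot\|$ is the convex hull of the functionals $p\mapsto\pm p(x,y)/(y+c^{-2})$ with $(x,y)\in\mathbb T$; this hull is compact because the space is finite-dimensional. Hence $\Lambda(p)=\int p\,d(\lambda_+-\lambda_-)$ for some finitely supported nonnegative measures $\lambda_\pm$ on $\mathbb T$ with
\begin{equation}\label{eq:lambda}
\int(y+c^{-2})\,d(\lambda_++\lambda_-)\le C\kappa\theta .
\end{equation}
Define
\begin{equation}
\mu^0\propto\delta_{(\theta,\theta)}+\frac\theta h\,\delta_{(0,0)}+\lambda_+,\qquad
\mu^1\propto\delta_{(0,\theta)}+\frac\theta h\,\delta_{(h,0)}+\lambda_- .
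\end{equation}
The two right-hand sides have the same moments up to degree $c$. In particular, they have the same total mass, which is at least one. This gives the first property. The measure $\mu^0$ is supported on $\mathbb T$, and \eqref{eq:lambda} gives the second property. Finally, $\mu^1(y-x<\theta)\le\theta/h+C\kappa\theta c^2\le Cc^2\theta/\kappa$.

\section{Proof of Proposition \ref{pr:switches}}\label{app:switches}

\emph{Privacy.} Fix the inputs, a set $\bS$ with $|\bS|\le c$, and a value of $D_{\bS}$. Given the pairs $(x_j,y_j)$, the probability of this value is a product of polynomials, one in each pair. Each has degree at most $c$ and depends only on $u_{\bS}$. By Lemma~\ref{lm:switch}, the expectation of the product does not depend on the $\xi_j$. Hence it does not depend on the inputs outside $\bS$.

\emph{Collision probability.} Define $\xi_{j_0+1}$ by the same formula as the other $\xi_j$. The variable $B_t$ is binomial with mean $k-(z+2)\Delta$ and variance $\Delta^2\big(1+O(\sqrt{\ln n/n})\big)$. Bernstein's tail inequality gives
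\begin{equation}\label{eq:tail}
\P(\xi_j=1)\le Ce^{-(z+j)^2/2},\qquad1\le j\le j_0+1 .
\end{equation}
For each $j\le j_0$ and both states $s\in\{0,1\}$, draw a pair $(x_j^s,y_j^s)\sim\mu_j^s$ and the sensors' coins in advance, independently of $U$. The rule uses those with $s=\xi_j$. Let $Y_j^s$ be the number of transmissions withdrawn minus the number added by switch $j$ in state $s$. Then $N=B_t-\sum_jY_j^{\xi_j}$. We exclude three events.

\begin{enumerate}
\item The event $\xi_{j_0+1}=1$. By \eqref{eq:tail}, its probability is at most $C/\sqrt n$.

\item For some $j\le j_0$, $\xi_j=1$ and $y_j^1-x_j^1<\theta_j$. If $j_0\ge1$, then $e^{-z^2/2}=c^{-2}$. The probability of this event is therefore at most
\begin{equation}
C\sum_jc^{-2}e^{-j^2/2}\,\frac{c^2\theta_j}{\kappa_j}\le\frac C{\sqrt n}\sum_j4^je^{-j^2/2}\le\frac C{\sqrt n}.
\end{equation}

\item For some $j\le j_0$ and some $s$, $|Y_j^s-n\rho_j(y_j^s-x_j^s)|>2^{-j/8}\Delta/12$. Given the pair, $Y_j^s$ is a sum of $n$ i.i.d.\ variables in $\{-1,0,1\}$. Each has mean $\rho_j(y_j^s-x_j^s)$ and is nonzero with probability $\phi=\rho_j(x_j^s+y_j^s)\le2\rho_j$. The conditional fourth central moment of $Y_j^s$ is thus at most $C(n^2\phi^2+n\phi)$. In both states $\E\phi\le C\Delta/n$, and $n\rho_j\ge1$, so this moment has expectation at most $Cn\rho_j\Delta$. By Markov's inequality, the event has probability at most $C\sum_j2^{j/2}n\rho_j/\Delta^3\le C/\sqrt n$.
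\end{enumerate}

Suppose that none of these events occurs and that exactly $\ell$ switches are on. Then $\xi_{\ell+1}=0$, so $B_t\le k+(\ell-1)\Delta$. Every switch that is off has $y_j\ge x_j$, and $\sum_j2^{-j/8}<12$. Hence $\sum_jY_j^{\xi_j}\ge\ell\Delta-\Delta$, and $N\le k$. We conclude that $\P(N>k)\le C/\sqrt n$.

\emph{Loss.} By Lemma~\ref{lm:identity},
\begin{equation}
L\le g(t)(k-\E N)+\E\sum_ie_i|V_i-g(t)|+\E\Big[\one(N>k)\sum_iV_i\Big].
\end{equation}
The first two terms depend only on the laws of the individual pairs $(U_i,D_i)$, so they can be computed with all switches off. We obtain $k-\E N\le(z+2)\Delta+C\Delta\sum_j\kappa_j$, while $g(t)=\tau+O(\sqrt{\ln n/n})$. The first term is therefore at most $\tau z\Delta+C\sqrt n$. The second is at most $C\sum_jn\rho_j\theta_j\rho_j\le C\Delta$. The third is at most $n\E[V_1]\P(N>k)+\E\big|\sum_iV_i-n\E V_1\big|\le C\sqrt n$.

\section{Proof of the lower bound in Theorem \ref{thm:perfect}}\label{app:perfect}

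The function $L^\star(0,c)$ is nonnegative and nondecreasing in $c$. It therefore suffices to treat $c_0\le c\le n^{1/4}$, where $c_0$ is a large constant. In this appendix, let
\begin{equation}
z\triangleq\sqrt{4\ln c}-1,\quad s\triangleq\lceil z\Delta\rceil,\quad M\triangleq\lceil2\log_2c\rceil,\quad K\triangleq n/c^2,\quad T\triangleq M^6K .
\end{equation}
Note that $1\le z\le M\le Cz^2$ and $K\ge\sqrt n$. Fix a $(0,c)$-private rule. We must show that $L\ge\tau s-C\sqrt n$, and we may assume that $L\le\tau s$.

\emph{Step 1: consequences of a small loss.} Measure deviations from the threshold $\alpha$. Let $B=B_\alpha$ and $H=\sum_ie_i|U_i-\alpha|\le n$. Lemma~\ref{lm:identity}, the Cauchy--Schwarz inequality and \eqref{eq:spacing} give $\E\Gamma_\alpha\le C\sqrt n$. If $N\le k$, then $R+\Gamma_\alpha\ge\tau(k-N)+aH$ by \eqref{eq:identity} and \eqref{eq:g}. If $N>k$, then $R+\Gamma_\alpha\ge k\tau$. Hence
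\begin{equation}\label{eq:small}
\tau\E(k-N)_++a\E H+an\P(N>k)\le L+C\sqrt n\le Cz\sqrt n .
\end{equation}

\emph{Step 2: an overloaded input.} Let $B'=B$ if $B\ge k+s$. Otherwise, draw $B'$ independently from the law of $B$ conditioned on $B\ge k+s$. Let $\bJ$ be a uniformly random subset of $\{i:U_i>\alpha\}$ of size $B'-B$. Obtain $U'$ from $U$ by replacing the coordinates in $\bJ$ with independent uniform points of $(0,\alpha]$. Then $U'$ has the law of $U$ conditioned on $B\ge k+s$.

Let $D$ and $D'$ be outputs of the rule on $U$ and $U'$, and use primes for quantities computed from $(U',D')$. Since $z\le\sqrt{\ln n}$, the normal approximation of binomial tails \cite[Ch.~VII]{Feller} gives $\P(B\ge k+s)\ge ae^{-z^2/2}/z\ge1/n$. Together with \eqref{eq:small}, this implies
\begin{equation}\label{eq:collprime}
\P(N'>k)\le Cz^2e^{z^2/2}/\sqrt n .
\end{equation}
Together with Hoeffding's inequality, it also implies $\E|\bJ|=\E B'-\E B\le C\sqrt{n\ln n}$.

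The capacity released by the unchanged sensors is
\begin{equation}
Y\triangleq\sum_{i\notin\bJ}\big(\one(U_i\le\alpha)-D_i\big).
\end{equation}
With $W=\sum_{j\in\bJ}D_j$ and $W'=\sum_{j\in\bJ}(1-D_j')$, we have
\begin{equation}\label{eq:Y}
Y=B-N+W,\qquad Y'=B'-N'-W' .
\end{equation}
By perfect privacy, $\P(D_j=1\mid U)$ depends only on $U_j$. Each $j$ belongs to $\bJ$ with probability $\E|\bJ|/n$. Given that event, $U_j$ is uniform on $(\alpha,1)$ and $U_j'$ is uniform on $(0,\alpha]$. Moreover, $\E\sum_ie_i\le2n^{3/4}+n^{1/4}\E H\le Czn^{3/4}$. Therefore
\begin{equation}\label{eq:W}
\E W+\E W'\le C\,\frac{\E|\bJ|}{n}\,\E\sum_ie_i\le C\sqrt n .
\end{equation}
Equations \eqref{eq:small}, \eqref{eq:Y} and \eqref{eq:W} give
\begin{equation}\label{eq:Yplus}
\E Y_+\le L/\tau+C\sqrt n .
\end{equation}

\emph{Step 3: the polynomial.} Let $\mathfrak G$ be the event that, for every $0\le m\le M$, at most $4n2^{-m}$ sensors have $|U_i-\alpha|\le2^{-m}$. Since $n2^{-M}\ge\sqrt n/2$, Chernoff's inequality gives $\P(\mathfrak G^c)\le Ce^{-a\sqrt n}$. Fix $(U,U',\bJ)$ such that $\mathfrak G$ holds.

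For $0\le m<M$, divide the sensors outside $\bJ$ with $2^{-m-1}<|U_i-\alpha|\le2^{-m}$ into two groups, according to their side of $\alpha$. Suppose that a nonempty group $A$ has $w_A$ members, of which $F_A$ deviate. Then $Y$ differs from $\sum_A\pm F_A$ by at most $4K$, where the sign is $+$ for the groups below $\alpha$. Also,
\begin{equation}
\sum_Aw_AF_A\le8nH_0,\qquad\text{where } H_0\triangleq\sum_{i\notin\bJ}e_i|U_i-\alpha| .
\end{equation}
Apply Lemma~\ref{lm:poly} with $d=\lfloor(c-1)/(2M)\rfloor\ge c/(4M)$. Draw independent $\psi_A\sim\pi_{F_A/w_A}$, and let $\hat Y=\sum_A\pm w_A\psi_A$. By the Cauchy--Schwarz inequality, for every decision vector,
\begin{align}
\E\big[(\hat Y-Y)^2\mid D\big]&\le CM\Big(\sum_A\Big(\frac{w_AF_A}{d^2}+\frac{w_A^2}{d^4}\Big)+K^2\Big)\nonumber\\
&\le CM^5K(H_0+K)\triangleq\Psi .\label{eq:Psi}
\end{align}
Define
\begin{equation}
p(D)\triangleq Y\cdot\P(\hat Y\ge-T\mid D),
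\end{equation}
and set $p=0$ outside $\mathfrak G$. Each $F_A$ is an affine function of the decisions. Thus $p$ is a polynomial of degree at most $1+2Md\le c$ in $(D_i)_{i\notin\bJ}$. The inputs $U$ and $U'$ agree outside $\bJ$, so perfect privacy applies to each monomial. It follows that
\begin{equation}\label{eq:equal}
\E p(D')=\E p(D)\le\E Y_+ .
\end{equation}
For the same reason, $\E H_0'=\E H_0\le CM\sqrt n$. Hence $\E\Psi'\le CM^6K^2$.

\emph{Step 4: the polynomial on the overloaded input.} Work on $\mathfrak G$. Suppose first that $N'\le k$. Then $Y'\ge s-W'$ by \eqref{eq:Y}. If $Y'<0$, then $p(D')\ge Y'$. If $Y'\ge0$, then \eqref{eq:Psi} and Markov's inequality give $p(D')\ge\min\{Y',s\}-s\Psi'/T^2$. In both cases,
\begin{equation}\label{eq:nocoll}
p(D')\ge s-W'-s\Psi'/T^2 .
\end{equation}
Now suppose that $N'>k$. If $Y'\ge-2T$, then $p(D')\ge-2T$. If $Y'<-2T$, then $\P(\hat Y'\ge-T\mid D')\le4\Psi'/|Y'|^2$, so $p(D')\ge-2\Psi'/T$. In both cases,
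\begin{equation}\label{eq:coll}
p(D')\ge-CT-CH_0'/M .
\end{equation}
The quantities $\E W'$, $s\E\Psi'/T^2$, $\E H_0'/M$ and $s\P(\mathfrak G^c)$ are all at most $C\sqrt n$, and $s\le CT$. Thus \eqref{eq:nocoll} and \eqref{eq:coll} yield
\begin{equation}
\E p(D')\ge s-C\sqrt n-CT\,\P(N'>k).
\end{equation}
Since $c^2=e^{(z+1)^2/2}$, the bound \eqref{eq:collprime} gives
\begin{equation}
T\,\P(N'>k)\le C\sqrt n\,M^6z^2e^{-z}\le C\sqrt n\,z^{14}e^{-z}\le C\sqrt n .
\end{equation}
Combining the last two bounds with \eqref{eq:Yplus} and \eqref{eq:equal}, we obtain $s\le L/\tau+C\sqrt n$.

\section{Proof of Proposition \ref{pr:hybrid}}\label{app:hybrid}

If $5m_1>a_0n$, then $c/(n\eps)\ge a$, and Proposition~\ref{pr:quantile} gives the bound. Otherwise, we show that the hybrid rule is $(C\eps,c)$-private and has the stated loss. Replacing $\eps$ by $\eps/C$ throughout then proves the proposition. Note that $\eps\ge1/n$ in this case.

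\emph{Loss.} By \eqref{eq:accuracy}, except with probability $Cn^{-4}$, we have $3m_0\le m\le5m_0$ and $3m_1\le m'\le5m_1$, and the $m$-subset is used. Then $N=k$ and $R\le5m_0\big(V_{(k-5m_0)}-V_{(k+5m_1)}\big)$. By \eqref{eq:spacing}, $L\le Cm_0m_1/n+C/n$, as required.

\emph{Privacy.} Changing one input changes the probability of $(t_1,t_2)$ by a factor of at most $e^{2\eps}$. Fix this pair, and suppose that the coalition has $h\le c$ members in the pool. Their decisions are exchangeable, and those of the other members are determined. It suffices to consider the number $x$ of these $h$ members that transmit. Its distribution is
\begin{equation}
P(x)=\omega\,Q(x)+\frac{1-\omega}{h+1},\qquad Q(x)=\frac{\binom mx\binom{m'}{h-x}}{\binom{m+m'}h},
\end{equation}
where the formula for $Q$ applies when $m,m'\ge0$. For every input, $P(x)\ge n^{-5}$ for $0\le x\le h$.

Use tildes for an input that differs in one coordinate outside the coalition. Each of $m$ and $m'$ changes by at most one, so $\omega$ and $1-\omega$ change by factors of at most $e^\eps$. There are three cases.
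\begin{enumerate}
\item If $m\le m_0$ or $m'\le m_1$, then $\omega\le e^{-\eps m_0}\le n^{-40}$.
\item If $m>m_0$, $m'>m_1$ and $x\ge\eps m/2$, then $h/m'\le\eps/40$, and
\begin{equation}
Q(x)\le\binom hx\Big(\frac m{m'}\Big)^x\le\Big(\frac{ehm}{xm'}\Big)^x\le\Big(\frac e{20}\Big)^x\le n^{-20}.
\end{equation}
\item If $m>m_0$, $m'>m_1$ and $x<\eps m/2$, then the lower entry of each binomial coefficient in $Q(x)$ is at most $\eps/2$ times its upper entry. Hence $Q(x)\le e^{C\eps}\tilde Q(x)$.
\end{enumerate}
In all cases, $P(x)\le e^{C\eps}\tilde P(x)+n^{-20}\le(e^{C\eps}+\eps)\tilde P(x)$. This proves the claim.

\section{Proof of the lower bound in Theorem \ref{thm:tradeoff}}\label{app:tradeoff}

We allow $0\le\eps\le1$, with the convention $1/0=\infty$. Fix an $(\eps,c)$-private rule, and let $s\triangleq\min\{\sqrt n,1/\eps\}\ge1$. Call a sensor \emph{strong} if $u_i\le\alpha-2a_0$ and \emph{weak} if $u_i\ge\alpha+2a_0$.

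\emph{Step 1: regular inputs.} For an input with distinct coordinates, let $t^*=(u_{(k)}+u_{(k+1)})/2$, and measure deviations from $t^*$. Let $d_i=|r_i-k-\frac12|+\frac12$ be the distance of sensor $i$ from this threshold in ranks. Each positive integer equals $d_i$ for at most two sensors. Call the input $\eta$-\emph{regular} if:
\begin{enumerate}
\item strong sensors have rank at most $k-\eta n$, and weak sensors have rank greater than $k+\eta n$;
\item $|u_i-t^*|\ge\eta d_i/n$ for all $i$.
\end{enumerate}

For every $\gamma>0$, there is an $\eta>0$ such that $U$ is $\eta$-regular with probability at least $1-\gamma$ for large $n$. The first condition follows from Hoeffding's inequality. For the second, $|U_i-t^*|$ is at least half the sum of $d_i$ consecutive uniform spacings, starting with the one that contains $t^*$. The spacings are i.i.d.\ standard exponential variables $E_r$ divided by their sum. That sum is at most $2n$ with probability tending to one, and $\inf_m(E_1+\dots+E_m)/m>0$ almost surely.

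On a regular input, $|t^*-\alpha|\le2a_0$, and
\begin{equation}\label{eq:rankregret}
|N-k|+\frac1n\sum_ie_id_i\le\frac C\eta\,R .
\end{equation}
If $N\le k$, this follows from \eqref{eq:identity} and \eqref{eq:g}, because $\Gamma_{t^*}=0$. If $N>k$, the left side is at most $2n$, while $R\ge kg(t^*)$.

\emph{Step 2: two inputs.} Obtain $U'$ from $U$ by moving each weak sensor, independently with the same probability, to a uniform point of $(0,\alpha-2a_0]$. Choose this probability so that the set $\bJ$ of moved sensors has mean size $100s$. By Chebyshev's inequality, $s\le|\bJ|\le200s$ with probability at least $0.9$.

The coordinates of $U'$ are i.i.d.\ with density $1+O(s/n)$. The density of $U'$ therefore has second moment at most $(1+Cs^2/n^2)^n\le C$. Consequently, $\P(U'\in\mathfrak A)\le C\sqrt{\P(U\in\mathfrak A)}$ for every set $\mathfrak A$. By Markov's inequality, $\E[R\mid U]\le L/\gamma$ with probability at least $1-\gamma$. Take $\gamma$ to be a small constant. We obtain two regular inputs $u,u'$ such that:
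\begin{itemize}
\item they differ on a set $\bJ$ of size $m\in[s,200s]$, whose members are weak under $u$ and strong under $u'$;
\item $\E_uR\le CL$ and $\E_{u'}R\le CL$.
\end{itemize}

From now on, $r_i$, $d_i$ and $e_i$ are defined by the ranks under $u$. Let $Y_i=\one(r_i\le k)-D_i$, so that $|Y_i|=e_i$, and let
\begin{equation}
Y\triangleq\sum_{i\notin\bJ}Y_i=k-N+\sum_{j\in\bJ}D_j .
\end{equation}
Under both inputs, the members of $\bJ$ are at least $\eta n$ ranks from the threshold. Applying \eqref{eq:rankregret} to each input gives
\begin{equation}\label{eq:two}
\E_u|Y|\le CL,\qquad\E_u\sum_ie_id_i\le CnL,\qquad\E_{u'}Y\ge m-CL .
\end{equation}
Hence either $L\ge as$, and we are done, or
\begin{equation}\label{eq:response}
\E_{u'}Y-\E_uY\ge m/2 .
\end{equation}

\emph{Step 3: a coalition that samples.} Let $\varphi$ be a function of the decisions of at most $c$ sensors outside $\bJ$. Apply the privacy inequality $m$ times. Since $m\eps\le200$,
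\begin{equation}\label{eq:group}
|\E_{u'}\varphi-\E_u\varphi|\le(e^{m\eps}-1)\E_u|\varphi|\le Cm\eps\,\E_u|\varphi| .
\end{equation}
If $\eps=0$, taking $\varphi=Y_i$ contradicts \eqref{eq:response}, so $L\ge a\sqrt n$. Assume that $\eps>0$.

For $A>0$, split the sensors outside $\bJ$ into those with $d_i\le A$, those with $d_i>cA$, and the remaining set $\mathbb M$. Under $u$, the first two classes have at most $2A+CnL/(cA)$ deviations in expectation. We apply \eqref{eq:group} to each of their members separately.

If $\mathbb M$ is nonempty, let $Z=\sum_{i\in\mathbb M}1/d_i\le C\ln(1+c)$. Draw $I_1,\dots,I_c$ independently from $\mathbb M$, with probabilities $1/(Zd_i)$, and set
\begin{equation}
\hat Y\triangleq\frac Zc\sum_{\ell=1}^cd_{I_\ell}Y_{I_\ell}.
\end{equation}
Given $D$, this has mean $\sum_{i\in\mathbb M}Y_i$ and variance at most $(Z/c)\sum_ie_id_i$. By \eqref{eq:two},
\begin{equation}
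\E_u|\hat Y|\le C\Big(A+L+\frac{nL}{cA}+\sqrt{\frac{nL\ln(1+c)}{c}}\Big).
\end{equation}
Given the indices, $\hat Y$ depends on at most $c$ decisions, so \eqref{eq:group} applies to it. Adding the three classes and using \eqref{eq:response}, we get
\begin{equation}
\frac12\le C_1\eps\Big(A+L+\frac{nL}{cA}+\sqrt{\frac{nL\ln(1+c)}{c}}\Big),
\end{equation}
where $C_1$ does not depend on $A$. Take $A=1/(4C_1\eps)$. Then one of $\eps L$, $n\eps^2L/c$ and $n\eps^2L\ln(1+c)/c$ is at least $a$. Each case gives the lower bound in \eqref{eq:tradeoff}.

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Let $\Pi$ be the list of all messages in a private protocol. Its distribution factors as $\P_u(\Pi=\pi)=\prod_i\gamma_i(\pi,u_i)$. Here $\gamma_i$ is the probability that sensor $i$ sends the messages listed in $\pi$ when it receives those listed in $\pi$. Given $\Pi=\pi$, the pairs $(U_i,D_i)$ are independent, and $U_i$ has density proportional to $\gamma_i(\pi,\cdot)$.

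Suppose that $i$ has degree at most $c$. Its neighbors see all the messages on its edges. The probability of these messages is $\gamma_i(\pi,u_i)$ times a factor that does not depend on $u_i$. If $\pi$ has positive probability, that factor is positive for some values of the other inputs. Privacy then gives $\gamma_i(\pi,u_i)\le e\,\gamma_i(\pi,u_i')$ for all $u_i,u_i'$. Hence, given $\Pi$, sensor $i$ is strong with probability at least $b\triangleq2a_0/e$, and weak with probability at least $b$. These terms are as in Appendix~\ref{app:tradeoff}.

Let $W$ be the number of strong sensors that stay silent plus the number of weak sensors that transmit. If $\P(D_i=1\mid\Pi)\notin[b/2,1-b/2]$, then sensor $i$ contributes at least $b/2$ to $\E[W\mid\Pi]$. Otherwise, it contributes at least $b/4$ to $v\triangleq\mathrm{Var}(N\mid\Pi)$. Thus, for each $\pi$, either $\E[W\mid\Pi]\ge a\nu$ or $v\ge a\nu$. The fourth central moment of a sum of independent Bernoulli variables is at most $3v^2+v$. In the second case, H\"older's inequality therefore gives
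\begin{equation}
\E\big[|N-k|\ \big|\ \Pi\big]\ge\frac12\E\big[|N-\E[N\mid\Pi]|\ \big|\ \Pi\big]\ge\frac{v^{3/2}}{2\sqrt{3v^2+v}}\ge a\sqrt\nu .
\end{equation}
Consequently, $\E[|N-k|+W]\ge a\sqrt\nu$.

Except with probability $Ce^{-an}$, we have $|U_{(k)}-\alpha|\le a_0$. On this event, $R\ge a(|N-k|+W)$. If $N\le k$, this follows from \eqref{eq:identity} and \eqref{eq:g} with $t=U_{(k)}$. If $N>k$, it follows from $R\ge kV_{(k)}$. Hence $L\ge a\sqrt\nu-Cne^{-an}$, which proves the theorem.

\begin{thebibliography}{99}

\bibitem{ZVCM} X.~Zhang, M.~M. Vasconcelos, W.~Cui, and U.~Mitra, ``Distributed remote estimation over the collision channel with and without local communication,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~9, no.~1, pp.~282--294, 2022; arXiv:2005.11438.

\bibitem{IB} O.~C. Imer and T.~Ba\c{s}ar, ``Optimal estimation with limited measurements,'' \emph{Int. J. Syst., Control Commun.}, vol.~2, 2010.

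\bibitem{LM} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~9, 2011.

\bibitem{VMa} M.~M. Vasconcelos and N.~C. Martins, ``Optimal estimation over the collision channel,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~1, 2017.

\bibitem{VMi} M.~M. Vasconcelos and U.~Mitra, ``Observation-driven scheduling for remote estimation of two Gaussian random variables,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1, 2020.

\bibitem{ZV1} X.~Zhang and M.~M. Vasconcelos, ``Top-$k$ data selection via distributed sample quantile inference,'' arXiv:2212.00230, 2022.

\bibitem{ZV2} X.~Zhang and M.~M. Vasconcelos, ``Fast networked data selection via distributed smoothed quantile estimation,'' arXiv:2406.01929, 2024.

\bibitem{MM} Y.~Mo and R.~M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.

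\bibitem{NTC} E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, 2017.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{KPRU} M.~Kearns, M.~Pai, A.~Roth, and J.~Ullman, ``Mechanism design in large games: Incentives and privacy,'' in \emph{Proc. ITCS}, 2014.

\bibitem{HHRRW} J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden, and Z.~S. Wu, ``Private matchings and allocations,'' in \emph{Proc. STOC}, 2014; arXiv:1311.2828.

\bibitem{HZ} Z.~Huang and X.~Zhu, ``Near optimal jointly private packing algorithms via dual multiplicative weight update,'' in \emph{Proc. SODA}, 2018; arXiv:1905.00812.

\bibitem{KMRR} S.~Kannan, J.~Morgenstern, R.~Rogers, and A.~Roth, ``Private Pareto optimal exchange,'' arXiv:1407.2641, 2014.

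\bibitem{BGW} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

\bibitem{DDWY} D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol.~40, no.~1, 1993.

\bibitem{MT} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.

\bibitem{Smith} A.~Smith, ``Privacy-preserving statistical estimation with optimal convergence rates,'' in \emph{Proc. STOC}, 2011.

\bibitem{LS} H.~W. Lenstra and G.~Seroussi, ``On hats and other covers,'' in \emph{Proc. IEEE ISIT}, 2002.

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Proc. CRYPTO}, 2016.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, ``Quantum amplitude amplification and estimation,'' \emph{Contemp. Math.}, vol.~305, 2002.

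\bibitem{BNO} A.~Beimel, K.~Nissim, and E.~Omri, ``Distributed private data analysis: Simultaneously solving how and what,'' in \emph{Proc. CRYPTO}, 2008.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Mallows} C.~L. Mallows, ``Non-null ranking models. I,'' \emph{Biometrika}, vol.~44, 1957.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd~ed. Wiley, 1968.

\end{thebibliography}

\end{document}
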